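# Asymptotically Optimal Memoryless Pricing in Repeated Sales with Partial Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts a price every day to one buyer whose private value never changes, and the price is frozen at the first purchase. Devanur, Peres and Sivan showed that, for a uniform value, a seller bound to a scale-invariant map from beliefs to prices earns about 69% of the full commitment revenue as the discount factor tends to 1. We determine how far this extends. We consider threshold equilibria, and priors whose distribution function is continuous and strictly increasing on a bounded interval. For each discount factor we construct one scale-invariant rule that earns at least a fraction $c^*\approx0.468$ of the full commitment revenue for every such prior. The rule maps the current belief to a lottery over at most two prices. As the discount factor tends to 1, no rule that depends only on the belief guarantees more than $c^*$, and none improves on the 69% over all uniform priors.

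## 1 Introduction

A seller who cannot promise future prices may still be able to hand her pricing to a fixed program. Suppose that the program receives her current belief about the buyer and returns a price. It cannot tell an original prior from what is left of a prior after many rejections. So it cannot post the monopoly price and then stand firm: the belief on which it stands firm, earning nothing, could have been the prior. We study how much revenue such a program can secure.

**Questions we study.** We work in the partial commitment model of Devanur, Peres and Sivan [DPS]. Their seller may not raise the price after a purchase, and in their equilibria she does not lower it either. We build this into the game.

**Definition 1.** In the *repeated sales game with partial commitment*, the buyer's private value is drawn once from a known prior $F$. In each round the seller posts a nonnegative price for a fresh item, and the buyer accepts or rejects. The first accepted price stays in force forever. Both players discount round $i$ by $(1-\delta)^{i-1}$, where $0<\delta<1$.

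Let $\mathcal F$ be the class of priors whose distribution function is continuous and rises strictly from 0 to 1 on some interval $[\ell,\bar v]\subset[0,\infty)$.

**Definition 2.** A *(memoryless) rule* maps each belief in $\mathcal F$ to a lottery over prices. Until the first purchase, the seller draws every price by applying the rule to her current belief. The rule is *scale-invariant* if multiplying all values by a constant multiplies its prices by that constant.

**The benchmark.** Let $\mathrm{Rev}(F)=\max_\pi \pi(1-F(\pi))$. With full commitment the optimal revenue is $\mathrm{Rev}(F)/\delta$ [Mye81, BB84]. A rule *guarantees* $c$ on a class of priors if, for each prior $F$ in the class, a threshold equilibrium exists and every threshold equilibrium earns at least $c\,\mathrm{Rev}(F)/\delta$.

Theorem 7 of [DPS] gives a scale-invariant rule for the priors $U[0,k]$ whose share of the benchmark tends to $4/(3+2\sqrt2)\approx0.686$ as $\delta\to0$. Scale invariance matters there because every truncation of $U[0,1]$ is a rescaled copy of it. If no two truncations of $F$ are rescalings of each other, a rule tuned to $F$ can post the monopoly price of $F$ at all of them. The general question is therefore whether *one* rule can serve *all* priors, and with what guarantee.

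**Our results.** Define $c^*\approx0.46796$ by
$$\frac1{c^*}=\min_{0<w<1}\left\{\frac1w+\frac{e^{-1/w}}{1-w}\right\}.\tag{1}$$

**1. A rule for every prior.** For every $\delta$, there is a scale-invariant rule that guarantees $c^*$ on $\mathcal F$. It randomizes between at most two prices, and its threshold equilibrium is unique (Theorem 1).

**2. A matching bound.** No rule, scale-invariant or not, guarantees more than $c^*/(1-\delta)$ on $\mathcal F$ (Theorem 2). The best guarantee thus tends to exactly $c^*$ as $\delta\to0$.

**3. Linear demand.** No rule guarantees more than $\frac{4}{3+2\sqrt2}\cdot\frac1{1-\delta}$ on the priors $U[0,k]$ (Theorem 3). In the limit, neither randomization nor dropping scale invariance improves the constant of [DPS].

**4. Finite horizon.** Suppose that there is no discounting and that the rule also sees the number of rounds left. The best guarantee on $\mathcal F$ that holds for all horizons up to $n$ is at least $c^*$ and tends to $c^*$ (Theorem 4).

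The bounds in items 2 and 3 also cover sellers who use the prior and the whole history. They limit the fraction of the *current* belief's benchmark that such a seller can maintain at all histories before the first purchase.

### 1.1 Related Work

**Repeated sales.** The closest result is Theorem 7 of [DPS]. We know of no earlier constant guarantee for a single rule over general priors, and no earlier bound on such guarantees. For $U[0,1]$ and a seller who is not bound to a rule, [DPS] find threshold equilibria with revenue of order $1/\sqrt\delta$ in the discounted game and $\sqrt n$ in $n$ rounds. Later work obtains revenue from competition among buyers [ILPT17], from unequal discounting under commitment [VD18], or from buyers who may be naive [PPT25].

**Bargaining and durable goods.** With the price frozen, payoffs are those of one-sided bargaining multiplied by $1/\delta$ [DPS, Theorem 4]. Our discounted results therefore apply to bargaining and to durable goods monopoly. Stationary equilibria there obey the Coase conjecture [FLT85, GSW86]. Without a gap, reputational equilibria can approach the monopoly profit [AD89], but they follow a price path chosen for the prior. Dynamic consistency under other worst-case objectives is studied in [LM23] for unknown buyer learning and in [Kos25] for regret without a prior.

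**Techniques.** The reservation price recursion in Lemma 1 is the one used in [FLT85, GSW86]. Taking a largest self-supporting object follows the idea of self-generation [APS90]. Our impossibility proofs are linear programming duality arguments.

**Organization.** Section 2 defines equilibria. Section 3 constructs the rule, and Section 4 proves the two impossibility results. Section 5 treats finite horizons, and Section 6 lists open questions.

## 2 Preliminaries

**Quantiles and lines.** Let $v=F^{-1}:[0,1]\to[\ell,\bar v]$. For $k>0$, the *truncation* $F_k$ is $F$ conditioned on the quantiles $[0,k]$. Put
$$L_q(t)=v(q)(t-q),\qquad M(t)=\max_{q\in[0,1]}L_q(t).$$
We call $q$ the *root* of the line $L_q$. The function $M$ is convex and nondecreasing, with $M(0)=0$ and $M(k)=k\,\mathrm{Rev}(F_k)$.

**Normalization.** We multiply all payoffs by $\delta$. A buyer of value $z$ who accepts $\pi\le z$ keeps buying and gets $z-\pi$. Accepting $\pi>z$ gives a negative payoff. We weight revenue at belief $F_k$ by the mass $k$, so the benchmark there is $M(k)$.

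**Threshold equilibrium.** A threshold equilibrium assigns *cutoffs* $1=k_0\ge k_1\ge\cdots$ along every sequence of rejected prices that the rule can generate. The cutoff $k_i$ depends on the first $i$ prices, and two conditions hold.

1. The price in round $i$ is drawn from the rule at $F_{k_{i-1}}$.
2. Accepting that price is optimal for quantiles in $[k_i,k_{i-1})$, and rejecting it is optimal for quantiles in $[0,k_i)$.

If $k_i=0$, rejection has probability zero. After it the seller posts $\ell$ forever, and later cutoffs are 0. As under the exogenous restriction in [DPS], the seller is bound to her rule. Lotteries and cutoffs are assumed measurable.

Throughout, $I$ is an independent random index with $\Pr[I=i]=\delta(1-\delta)^{i-1}$ for $i\ge1$.

**Fact 1.** *At a history with cutoff $k$, let $k_1,k_2,\dots$ be the subsequent cutoffs. The continuation revenue is at most $\mathbf E\,L_{k_I}(k)$.*

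*Proof.* Quantile $u<k$ receives the discounted quantity $\Pr[k_I\le u]$. The lowest type has nonnegative utility. By the envelope formula [Mye81], quantile $u$ therefore pays at most $\mathbf E[v(k_I)\mathbf 1\{k_I\le u\}]$. Integrate over $u<k$. ∎

The next lemma turns lotteries over cutoffs into equilibria. Here $p(k)$ is the expected price at belief $F_k$, and $P(k)$ is the reservation price of quantile $k$.

**Lemma 1.** *Let $0\le p\le v$ and $p(0)=\ell$, and suppose that $P=\delta v+(1-\delta)p$ is strictly increasing. Suppose that at each $F_k$ a rule posts $P(\kappa)$, where $\kappa\in[0,k]$ is random and $\mathbf E\,P(\kappa)=p(k)$. Then there is a unique threshold equilibrium, and in it the price $P(\kappa)$ leads to the cutoff $\kappa$. Its revenue satisfies*
$$W(k)=\mathbf E\big[P(\kappa)(k-\kappa)+(1-\delta)W(\kappa)\big].\tag{2}$$
*Moreover, starting from $k$, the line $\mathbf E\,L_{k_I}$ has slope $p(k)$ and takes the value $W(k)$ at $k$.*

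*Proof.* **Existence.** Use the stated cutoffs, and note that
$$z-P(\kappa)-(1-\delta)(z-p(\kappa))=\delta(z-v(\kappa)).$$
On the states $k$ with $v(k)\le z$, the function $z-p(k)$ therefore solves the Bellman equation of a buyer with value $z$. So accepting $P(\kappa)$ is optimal when $z\ge v(\kappa)$. When $z<v(\kappa)$, rejecting yields at least $(1-\delta)(z-p(\kappa))^+\ge(z-P(\kappa))^+$, and is optimal.

**Uniqueness.** Take any threshold equilibrium. At a history with cutoff $k>0$, the value $v(k)$ can get $v(k)-p(k)$ by accepting the next price. Let $\varepsilon$ be the supremum, over such histories, of the amount by which his optimal payoff exceeds this.

Let $\pi\le P(k)$ be the next price. Payoffs are continuous in the value. Hence, if the cutoff drops, accepting is optimal for $v(k)$ and gives $v(k)-\pi$. If the cutoff stays, rejecting is optimal and gives at most
$$(1-\delta)(v(k)-p(k)+\varepsilon)\le v(k)-\pi+(1-\delta)\varepsilon.$$
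Taking expectations gives $\varepsilon\le(1-\delta)\varepsilon$, so $\varepsilon=0$. Consequently, a rejection that leaves the cutoff $k'>0$ is worth exactly $v(k')-P(k')$ to the value $v(k')$.

Now suppose that the price $P(\kappa)$ moves the cutoff from $k$ to $k'$. If $k'>0$, rejecting is optimal for $v(k')$, so $P(\kappa)\ge P(k')$. If $k'<k$, accepting is optimal for $v(k')$, so $P(\kappa)\le P(k')$; for $k'=0$ this uses $P(0)=\ell$. Each inequality is automatic in the case that it omits. Thus $k'=\kappa$.

**Revenue.** Equation (2) is now immediate. The slope of $\mathbf E\,L_{k_I}$ and its value at $k$ obey the same recursions as $p$ and $W$. These recursions have unique bounded solutions. ∎

## 3 Time discounted infinite horizon: a rule for every prior

**Theorem 1.** *For every $\delta\in(0,1)$, there is a scale-invariant rule that guarantees $c^*$ on $\mathcal F$. It uses at most two prices at each belief, and it has a unique threshold equilibrium for each $F\in\mathcal F$.*

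The rule keeps the expected price as high as possible, subject to earning a fraction $c^*$ of the benchmark now and at all later beliefs. The main task is to show that this requirement can always be met.

In this section $c=c^*$, $w$ is the minimizer in (1), and $\theta=c/w$. In terms of $s=1/w$, the objective in (1) is the strictly convex function $s+e^{-s}+e^{-s}/(s-1)$. Its minimizer solves $e^s(s-1)^2=s^2-s+1$, so $s\approx1.63019$ and
$$w\approx0.6134,\qquad c\approx0.4680,\qquad\theta\approx0.7629.$$

### 3.1 Plans

For now, let $v$ be any nonnegative, nondecreasing, right-continuous function on $[0,1]$. Such a function is upper semicontinuous. Given a function $p$, write $P=\delta v+(1-\delta)p$ and
$$A_k(t)=cM(k)+p(k)(t-k).$$

**Definition 3.** A *plan* is a function $p$ on a set $D\subseteq[0,1]$, with $0\le p\le v$, such that every $k\in D$ has a *witness*. A witness is a finitely supported random $\kappa\in D\cap[0,k]$ with
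$$\mathbf E\,P(\kappa)\ge p(k),\qquad \mathbf E\big[P(\kappa)(k-\kappa)+(1-\delta)cM(\kappa)\big]\ge cM(k).\tag{3}$$

Say that one line *dominates* another *at $k$* if both its slope and its value at $k$ are at least as large. Then (3) says that $\mathbf E[\delta L_\kappa+(1-\delta)A_\kappa]$ dominates $A_k$ at $k$.

Two support points suffice for a witness: maximize the first expectation subject to the second inequality, and take a basic solution. The left sides of (3) are monotone in $p$. The choice $D=\{0\}$, $p(0)=v(0)$ is always a plan.

**Lemma 2.** *The pointwise supremum $p_v$ of all plans is a plan on the union of their domains. Set $p_v=-\infty$ elsewhere. If $v_n\to v$ uniformly, then $p_v(k)\ge\limsup_n p_{v_n}(k)$.*

*Proof.* Consider all choices of plans $p_n$ for $v_n$ and points $k_n\to k$ in their domains, along subsequences. Let $\bar p(k)$ be the largest limit of $p_n(k_n)$ that arises. Upper semicontinuity gives $\bar p\le v$.

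Take a sequence attaining $\bar p(k)$, with two-point witnesses. Pass to a subsequence on which their probabilities and support points converge. If a support point $\kappa_n$ tends to $\kappa$, then $\limsup p_n(\kappa_n)\le\bar p(\kappa)$ and $\limsup v_n(\kappa_n)\le v(\kappa)$. Also $M_n\to M$ uniformly. So (3) passes to the limit, and $\bar p$ is a plan for $v$.

This proves the second assertion. Taking $v_n=v$ proves the first. ∎

From now on $p=p_v$. A line is *available at $k$* if it is dominated at $k$ by $A_j$ for some $j\le k$ in the domain of $p$. It then remains available at all larger points. Surplus revenue on an available line can be exchanged for a higher price by delaying sales.

**Lemma 3.** *Let $A$ have slope $a\ge0$ and be available at $k$, with $A(k)\ge cM(k)>0$. Put $\alpha=cM(k)/A(k)$. Then*
$$p(k)\ge\alpha a+(1-\alpha)v(k)\ge a.$$

*Proof.* Let $A_j$ dominate $A$ at $k$, so $a\le p(j)\le v(k)$. The line $A'=\alpha A+(1-\alpha)L_k$ has value $cM(k)$ at $k$ and slope $a'=\alpha a+(1-\alpha)v(k)\le v(k)$.

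Suppose that $p(k)<a'$, and redefine $p(k)=a'$. All other points keep their witnesses. At $k$, use the witness of $j$ with probability $\zeta=\delta\alpha/(1-(1-\delta)\alpha)$, and use $\kappa=k$ otherwise. The resulting line dominates
$$\zeta A+(1-\zeta)\big(\delta L_k+(1-\delta)A'\big)=A'$$
at $k$. This gives a larger plan, a contradiction. ∎

### 3.2 Step functions

Suppose that $v$ is a positive step function with finitely many steps. Then $M$ is the maximum of lines $\Lambda_1,\dots,\Lambda_N$, one rooted at the left end of each step. Their roots and slopes are strictly increasing. A line is *active* where it equals $M$.

**Lemma 4.** *The line $w\Lambda_i$ is available at every $k>0$ with $\Lambda_i(k)\ge\theta M(k)$.*

*Proof.* We use induction on $i$.

*Base case.* Since $A_0=\Lambda_1$, the claim holds for $i=1$.

*Inductive step.* Let $L=\Lambda_i$ with $i\ge2$. We may assume that $L/M$ reaches $\theta$. Translate and rescale the axes so that $L(y)=y$, and so that $M=1$ at the first point where $L/M=w$. That point is $y=w$. In these units, $v(y)\ge1$ for $y\ge0$.

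Let $y_1$ be the first point where $L/M=\theta$, so $y_1=\theta M(y_1)\ge\theta$. As $cM(y_1)=wL(y_1)$, it suffices to show that $p(y_1)\ge w$. Suppose instead that $p(y_1)<w$.

Let $T$ be the line active just to the left of $y_1$, and let $m$ be its slope. Clearly $T\ne L$. If $T$ had a larger index than $L$, then $L/T$ would be decreasing there, contradicting the choice of $y_1$. So $T$ has a smaller index, a negative root, and slope $m<1$. By convexity, every line active before $y_1$ has slope at most $m$. The inductive hypothesis applies to all these lines.

If such a line $\Lambda$, of slope $b$, is active at a point $y$ with $M(y)>0$, then Lemma 3 applied to $w\Lambda$ gives
$$p(y)\ge cb+(1-\theta)v(y).\tag{4}$$
In particular, $p$ is defined on $[0,y_1]$. Applying (4) to $T$ at $y_1$ gives $cm+1-\theta<w$, so
$$m<0.81.$$

**A differential inequality.** Let $y<y'$ lie in one linear piece of $M$ within $[0,y_1]$. By (4), $A_y(y')\ge cM(y')$. Lemma 3 shows that $p$ is nondecreasing on $[0,y_1]$, and hence is below $w$ there. Put
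$$g=\frac{cM}{1-p}.$$
In terms of $g$, Lemma 3 gives
$$g(y)\ge\frac{A(y)}{1-a}\tag{5}$$
whenever $A$ is available at $y\in[0,y_1]$, has slope $a\in[0,1)$, and satisfies $A(y)\ge cM(y)$.

Applying (5) to $A_y$ at $y'$ gives
$$g(y')\ge g(y)+(y'-y)\left(\frac{g(y)}{cM(y)}-1\right).$$
So $g$ is a nondecreasing solution of
$$G'\ge\frac{G}{cM}-1\quad\text{almost everywhere.}\tag{6}$$
A nondecreasing function has a nonnegative singular part, so (6) can be integrated with an integrating factor in the usual way.

Put $\beta=w/(1-w)$. The inequality $p(y_1)\ge w$ is equivalent to $g(y_1)\ge\beta y_1$. We compare with the case $M\equiv1$, where equality in (6) and the initial value $w$ give
$$G_0(y)=c+(w-c)e^{y/c}.$$
Equation (1) says exactly that $G_0(\theta)=\beta\theta$. It remains to show that the loss from the growth of $M$ after $w$ is covered by a gain before $w$.

**The initial value.** Let $\mu=(1-M(0))/w$ be the slope of the chord of $M$ over $[0,w]$, and let $r=\mu/m$. We claim that (6) has a nondecreasing solution $G$ on $[0,y_1]$ with $G(y_1)=g(y_1)$ and
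$$G(0)\ge w+0.4\,(1/8-r)^+.\tag{7}$$

*Case 1: $r\ge1/8$.* Let $\Lambda$, of slope $b$, be active at $w$. Let $y_0$ be the first point of $[0,w]$ where $\Lambda\ge\theta M$. Define $G=w\Lambda/(1-wb)$ on $[0,y_0)$, and $G=g$ on $[y_0,y_1]$.

By the inductive hypothesis and (5), $g(y_0)\ge w\Lambda(y_0)/(1-wb)$. So $G$ is nondecreasing. Since $\Lambda(0)=1-wb$, we have $G(0)\ge w$. On $[0,y_0)$ we have $G'=G/(w\Lambda)-1$ and $0<w\Lambda<cM$, which gives (6).

*Case 2: $r<1/8$.* Let $q<0$ be the root of $T$. By convexity and $T(w)\le1$,
$$M(q)\ge1-\mu(w-q)=1-rT(w)>0.$$
By (4), $p(q)\ge(1-\theta)m$. So the line $A=cM(q)+(1-\theta)T$ is available from $q$ onward. Also, since $y_1\ge\theta$,
$$T(w)=y_1/\theta-m(y_1-w)\ge1-m(\theta-w)>0.878.$$
Therefore
$$A(w)-w\ge c-w+(1-\theta-cr)T(w)\ge-0.146+0.878\,(0.237-0.468r)\ge0.4\,(1/8-r).$$
The concave function $A-cM$ vanishes at $q$ and is positive at $w$, so $A(0)\ge cM(0)$. With $a=(1-\theta)m$, inequality (5) gives
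$$g(0)\ge\frac{A(0)}{1-a}=w+\frac{A(w)-w}{1-a}.$$
Thus $G=g$ satisfies (7).

**The gain on $[0,w]$.** Here $M(y)\le1-\mu(w-y)$ and $G\ge w$. So $\Delta=G-G_0$ satisfies
$$\Delta'\ge\frac{\Delta}{c}+\frac wc\,\mu(w-y).$$
Integrating gives
$$\Delta(w)\ge e^{w/c}\Delta(0)+\mu\,\frac wc\int_0^w te^{t/c}\,dt.$$
The coefficient of $\mu$ is $wc\,[1+(w/c-1)e^{w/c}]\approx0.618$, and $e^{w/c}\approx3.71$. By (7),
$$\Delta(w)\ge1.2\,(1/8-r)^++0.6\,rm\ge0.075\,m.\tag{8}$$

**The loss on $[w,y_1]$.** Put $H=G-\beta y$, $\rho=y/M$ and $\tau(y)=\int_w^y dt/M(t)$. Since $\beta/c=(1+\beta)/\theta$, inequality (6) becomes
$$H'\ge\frac{H}{cM}-(1+\beta)\left(1-\frac\rho\theta\right).$$
We have $\rho\le\theta$ and $0\le M-1\le m(y-w)$. From $y-w=\rho-w+\rho(M-1)$ we obtain
$$\rho-w\ge(1-\theta m)(y-w).$$
Also $\tau\ge(y-w)/M\ge\rho-w$. Let
$$\varphi(x)=(1+\beta)\,e^{-(x-w)/c}\,(1-x/\theta),$$
which is nonnegative and decreasing on $[w,\theta]$. Then
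$$e^{-\tau(y_1)/c}H(y_1)\ge H(w)-\int_w^{y_1}\varphi(\rho(y))\,dy\ge H(w)-\frac1{1-\theta m}\int_w^\theta\varphi(x)\,dx.$$

For $M\equiv1$ and $H_0=G_0-\beta y$, this calculation holds with equality, and $H_0(\theta)=0$. Hence
$$\int_w^\theta\varphi(x)\,dx=H_0(w)=c+(w-c)e^{w/c}-\beta w\approx0.0341.$$
Since $m<0.81$, we have $\theta m/(1-\theta m)\le2m$. Using $H(w)=H_0(w)+\Delta(w)$ and (8),
$$e^{-\tau(y_1)/c}H(y_1)\ge\Delta(w)-\frac{\theta m}{1-\theta m}H_0(w)\ge0.075\,m-0.07\,m\ge0.$$
So $g(y_1)\ge\beta y_1$, which contradicts $p(y_1)<w$. ∎

### 3.3 Proof of Theorem 1

Let $v$ be the quantile function of some $F\in\mathcal F$, and let $p=p_v$.

**The plan is defined everywhere.** For a positive step function, apply Lemmas 4 and 3 to a line active at $k>0$. Its slope is at least that of any chord of $M$ ending at $k$, so
$$p(k)\ge w\,\frac{M(k)-M(j)}{k-j}\qquad(0\le j<k).\tag{9}$$
Our $v$ is a uniform limit of such step functions. By Lemma 2, (9) holds for $v$ too. Thus $p$ is defined on $[0,1]$, with $p(0)=\ell$.

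**The plan is nondecreasing.** Let $j<k$. If $A_j(k)\ge cM(k)$, Lemma 3 gives $p(k)\ge p(j)$. Otherwise $p(j)<c\,(M(k)-M(j))/(k-j)\le p(k)$ by (9). It follows that $P$ is strictly increasing.

**Witnesses are exact.** Every witness of $k$ has $\mathbf E\,P(\kappa)=p(k)$. Otherwise, raising $p(k)$ to $\mathbf E\,P(\kappa)\le v(k)$ would give a larger plan.

**The rule.** At belief $F$, choose a two-point witness $\kappa$ of the point 1 and post $P(\kappa)$. Make this choice for beliefs with $\bar v=1$, and extend it by scaling. Plans scale with values, so the rule is scale-invariant.

The truncation $F_k$ has quantile function $u\mapsto v(ku)$. Up to this change of variable, its plans are exactly the plans for $v$ with domain in $[0,k]$. The restriction of a plan to $[0,k]$ is a plan, so the largest plan for $F_k$ is $u\mapsto p(ku)$. At $F_k$, the rule therefore posts $P(\kappa)$ for some witness $\kappa$ of $k$.

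Lemma 1 now gives existence and uniqueness of the equilibrium. By (2) and (3),
$$\inf_k\,(W-cM)(k)\ge(1-\delta)\inf_k\,(W-cM)(k).$$
The infimum is finite, so $W\ge cM$. ∎

**Remark 1.** The rule is approximately credible. At any belief reached before a purchase, even a grant of full commitment power would multiply the seller's continuation revenue by at most $1/c^*<2.14$.

## 4 Time discounted infinite horizon: limits on all rules

### 4.1 Certificates

For $\gamma>0$, a *$\gamma$-certificate* for $v$ is a finite measure $\lambda$ on $[0,1]$, with an atom at 1, such that
$$\int_{[q,1]}L_q\,d\lambda\le\gamma\int_{[q,1]}M\,d\lambda\qquad\text{for all }q\in[0,1].\tag{10}$$

**Lemma 5.** *If $F\in\mathcal F$ has a $\gamma$-certificate and a rule guarantees $c$ on the truncations of $F$, then $(1-\delta)c<\gamma$.*

*Proof.* Suppose that $(1-\delta)c\ge\gamma$, and fix a threshold equilibrium for $F$. For a history $h$ of rejections, let $k_h$ be its cutoff and let $B_h$ be the line $\mathbf E\,L_{k_I}$ of Fact 1. If $k_h>0$, the continuation is a threshold equilibrium for $F_{k_h}$. Hence
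$$B_h(k_h)\ge cM(k_h),\tag{11}$$
and this is trivial if $k_h=0$. Define
$$\Psi(h)=\int_{[k_h,1]}(B_h-\gamma M)\,d\lambda.$$

Let $h'$ be the next history and $k'$ its cutoff. Put
$$f=\delta L_{k'}+(1-\delta)B_{h'}-\gamma M,$$
so that $\Psi(h)=\mathbf E\int_{[k_h,1]}f\,d\lambda$. The function $f$ is concave, and $f(k')\ge0$ by (11).

Suppose that $\int_{[k_h,1]}f\,d\lambda>0$. Then $f$ is positive somewhere in $[k_h,1]$, so it is nonnegative on $[k',k_h]$. By (10),
$$\int_{[k_h,1]}f\,d\lambda\le\int_{[k',1]}f\,d\lambda\le(1-\delta)\Psi(h').$$
In all cases, then,
$$\Psi(h)\le(1-\delta)\,\mathbf E\,\Psi(h')^+.\tag{12}$$
Since $\Psi$ is bounded, it is nowhere positive. But at the empty history, $\Psi\ge(c-\gamma)M(1)\lambda(\{1\})>0$. ∎

**Remark 2.** Memorylessness was used only to obtain (11). The lemma holds for any seller strategy and threshold equilibrium in which the continuation revenue is at least $cM(k_h)$ at every history $h$ of rejections.

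### 4.2 General priors

**Theorem 2.** *For every $\gamma>c^*$, some $F\in\mathcal F$ with $\ell=0$ has a $\gamma$-certificate. Consequently, no rule guarantees more than $c^*/(1-\delta)$ on $\mathcal F$.*

*Proof.* Fix $\gamma\in(c^*,1)$. It suffices to construct certificates whose parameter is arbitrarily close to $\gamma$. The prior will consist of finitely many clusters, each much rarer and much more valuable than the one below it.

**A recursion.** For $a\in[\gamma,1]$, define $\psi(a)\in[0,1)$ by
$$\frac{\psi(a)}{1-\psi(a)}=\left(\frac a\gamma-1\right)e^{a/\gamma}.$$
We claim that $\psi(a)<a$. This is clear at the two endpoints. In between, with $s=a/\gamma$, it is equivalent to
$$\frac1\gamma<s+\frac{se^{-s}}{s-1},$$
which follows from (1) and $\gamma>c^*$.

By compactness, $a-\psi(a)$ is bounded away from zero. So the sequence $a_1=1$, $a_{j+1}=\psi(a_j)$ has a first term $a_N\le\gamma$. Set $R_1=S_1=1$, and for $j<N$ set
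$$b_j=\frac{a_j^2}{a_j-\gamma}>a_j,\qquad R_{j+1}=\frac{R_j}{b_j},\qquad S_{j+1}=S_je^{a_j/\gamma}.$$

**The values.** Divide $[0,1]$ into blocks $1,\dots,N$, numbered from right to left, with the length of block $j$ proportional to $\varepsilon^{N-j}$. On block $j$, let $v$ equal $R_j$ divided by the block's length. For small $\varepsilon$, this step function is nondecreasing.

The line rooted at the left end of block $j$ reaches $R_j$ at its right end. Hence $M\ge\underline M$, where $\underline M$ equals $R_{j+1}$ on block $j<N$, equals 0 on block $N$, and equals $R_1$ at the point 1.

**The measure.** Give block $j<N$ an increasing affine coordinate $y\in[0,b_j]$, so that $v\,dt=R_{j+1}\,dy$. Let $\lambda$ have a unit atom at 1 and no mass on block $N$. On block $j<N$, let its tail $S=\lambda([t,1])$ be
$$S(y)=S_j\,e^{(a_j-y)^+/\gamma}.$$

Put $\Phi(t)=\int_{[t,1]}\underline M\,d\lambda$, and let $\Phi_j$ be its value at the right end of block $j$. We claim that $R_jS_j=a_j\Phi_j$. This holds for $j=1$. If it holds for $j<N$, then $R_{j+1}S_j=(1-\gamma/a_j)\Phi_j$. So on block $j$,
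$$\Phi(y)=\frac{\gamma}{a_j}\Phi_j+R_{j+1}S(y).$$
At $y=0$, the ratio of the second term to the first is $(a_j/\gamma-1)e^{a_j/\gamma}$. This proves the claim for $j+1$.

**Checking (10).** The left side of (10) is $v(q)\int_q^1S(t)\,dt$. The blocks to the right of the one containing $q$ contribute $O(\varepsilon)$, uniformly in $q$.

If $q$ has coordinate $y$ in block $j<N$, that block contributes $R_{j+1}\int_y^{b_j}S$. At $y=a_j$ this equals
$$R_{j+1}S_j(b_j-a_j)=\gamma\Phi_j.$$
For $y>a_j$ it is smaller, while $\Phi=\Phi_j$. For $y<a_j$ it equals $\gamma\Phi(y)$, because both have derivative $-R_{j+1}S(y)$. If $q$ is in block $N$, that block contributes at most $R_NS_N=a_N\Phi_N\le\gamma\Phi_N$.

Since $\Phi\ge1$, the measure $\lambda$ is a $(\gamma+O(\varepsilon))$-certificate.

**Smoothing.** Choose a continuous, strictly increasing $\tilde v\le v$ with $\tilde v(0)=0$. Require $\tilde v\ge(1-\varepsilon')v$ outside an initial interval of length $\varepsilon'$ in each block. Replacing $v$ by $\tilde v$ does not increase the left side of (10). The new $M$ converges uniformly to the old one as $\varepsilon'\to0$. So the parameter of the certificate increases by an arbitrarily small amount.

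The second assertion follows from Lemma 5. ∎

### 4.3 The linear demand case

**Theorem 3.** *If a rule guarantees $c$ on $\{U[0,k]:0<k\le1\}$, then $(1-\delta)c\le4/(3+2\sqrt2)$.*

*Proof.* Here $v(q)=q$ and $M(t)=t^2/4$. Fix $\gamma$ with $4/(3+2\sqrt2)<\gamma<1$. By Lemma 5, it suffices to construct a $\gamma$-certificate.

Let $q_1>1/2$ solve $q_1(1-q_1)=\gamma/4$, and set $Y(q)=1-q$ on $[q_1,1]$. Continue $Y$ to the left, with continuous derivative, by the equation
$$\frac\gamma4\,q^2Y''=-(qY)',$$
for as long as $(qY)'<0$. On this range $Y$ is convex, decreasing and positive. Its elasticity $\xi=-qY'/Y$ exceeds 1 and satisfies
$$q\xi'=\xi^2+\xi-\frac4\gamma(\xi-1).$$
This quadratic has negative discriminant, because $4<4/\gamma<3+2\sqrt2$. So $q\xi'$ is bounded below by a positive constant. Moving left, $\xi$ reaches 1 at some $q_2>0$, and there $(qY)'=0$. Continue $Y$ linearly on $[0,q_2]$.

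Let $\lambda$ consist of a unit atom at 1 and the density $Y''$ on $[q_2,q_1]$. The left side of (10) is then $qY(q)$. The two sides agree at $q_1$, and by the differential equation they agree on all of $[q_2,q_1]$. On each side of that interval the right side is constant, while $qY(q)$ decreases away from the interval. Thus (10) holds. ∎

## 5 Finite horizon

Now consider the undiscounted game with finitely many rounds, with the price again frozen at the first purchase. An *$n$-round rule* specifies a lottery for each belief and each number $r\le n$ of rounds left. It *guarantees* $c$ if, for all $F\in\mathcal F$ and $r\le n$, the $r$-round game has a threshold equilibrium and every threshold equilibrium earns at least $c\,r\,\mathrm{Rev}(F)$.

**Theorem 4.** *For every $n$, some scale-invariant $n$-round rule guarantees $c^*$. For every $c>c^*$ and all sufficiently large $n$, no $n$-round rule guarantees $c$.*

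*Proof.* Divide payoffs by the number $r$ of rounds left. The one-step recursions are then those of the discounted game, with $\delta_r=1/r$ in place of $\delta$.

**The guarantee.** Apply Theorem 1 with $\delta=1/(n+1)$. Let $k_1,k_2,\dots$ be the resulting Markov chain of cutoffs started at $k$, and let $B_k=\mathbf E\,L_{k_I}$. By Lemma 1, $B_k$ has slope $p(k)$, and its value at $k$ is $W(k)\ge c^*M(k)$.

With $r$ rounds left, draw a geometric index $J\ge1$ with success probability $\delta/\delta_r$. Put $\kappa=k_J$ and post $P_r(\kappa)$, where $P_r=\delta_rv+(1-\delta_r)p$. This lottery depends only on $r$ and the belief, and it is scale-invariant.

The index $I$ has the same law as the following one: take $J$ with probability $\delta_r$, and otherwise take $J$ plus an independent copy of $I$. Hence
$$B_k=\mathbf E[\delta_rL_\kappa+(1-\delta_r)B_\kappa].$$
Comparing slopes gives $\mathbf E\,P_r(\kappa)=p(k)$. Comparing values at $k$ gives (2), with $P_r$ and $\delta_r$ in place of $P$ and $\delta$. The proof of Lemma 1 now applies by induction on $r$, starting from $\delta_1=1$. It yields a unique threshold equilibrium, whose normalized revenue is $W(k)$.

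**The bound.** Fix $\gamma\in(c^*,c)$, and take $F$ and $\lambda$ from Theorem 2. Suppose that an $n$-round rule guarantees $c$. In Fact 1 and Lemma 5, take $I$ uniform on the remaining rounds. Choose an integer $r_0$ with $(1-1/r_0)c\ge\gamma$.

For $r>r_0$, the proof of (12) gives $\Psi(h)\le(1-1/r)\,\mathbf E\,\Psi(h')^+$. Multiplying these factors, at the empty history we obtain
$$(c-\gamma)M(1)\lambda(\{1\})\le\Psi\le\frac{r_0}{n}\,\bar v\,\lambda([0,1]).$$
This fails for large $n$. ∎

## 6 Directions for further research

**Regular priors.** A simple rule guarantees $1/2$ on the priors in $\mathcal F$ for which $v(q)(1-q)$ is concave. Take $\kappa=kU^\delta$, with $U$ uniform on $[0,1]$. A geometric sum of exponentials is exponential, so $k_I$ is uniform on $[0,k]$. Lemma 1 therefore applies with $p(k)=\frac1k\int_0^kv$. The revenue is the area under the revenue curve, which is at least half its maximum, as in the single-sample argument of [DRY15].

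By Theorem 3, the best guarantee for regular priors is asymptotically between $1/2$ and $4/(3+2\sqrt2)$. We do not know whether the uniform distribution is the worst regular prior.

**Other restrictions.** It is open whether deterministic rules can approach $c^*$. It is also open what a memoryless rule can guarantee when the price is not frozen, so that the rule also governs the beliefs that follow a purchase.

## References

- [AD89] L. Ausubel and R. Deneckere. Reputation in bargaining and durable goods monopoly. *Econometrica*, 1989.
- [APS90] D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
- [BB84] D. Baron and D. Besanko. Regulation and information in a continuing relationship. *Information Economics and Policy*, 1984.
- [DPS] N. Devanur, Y. Peres and B. Sivan. Perfect Bayesian equilibria in repeated sales. arXiv:1409.3062; SODA 2015; *Games and Economic Behavior*, 2019.
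- [DRY15] P. Dhangwatnotai, T. Roughgarden and Q. Yan. Revenue maximization with a single sample. *Games and Economic Behavior*, 2015.
- [FLT85] D. Fudenberg, D. Levine and J. Tirole. Infinite-horizon models of bargaining with one-sided incomplete information. In *Game-Theoretic Models of Bargaining*, 1985.
- [GSW86] F. Gul, H. Sonnenschein and R. Wilson. Foundations of dynamic monopoly and the Coase conjecture. *Journal of Economic Theory*, 1986.
- [ILPT17] N. Immorlica, B. Lucier, E. Pountourakis and S. Taggart. Repeated sales with multiple strategic buyers. EC 2017.
- [Kos25] R. Kostadinov. Regret in durable-good monopoly. Manuscript, 2025.
- [LM23] J. Libgober and X. Mu. Coasian dynamics under informational robustness. arXiv:2202.04616, version of January 2023.
- [Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- [PPT25] R. Patel, E. Pountourakis and S. Taggart. Repeated sales with heterogeneous buyer sophistication. arXiv:2510.13088, 2025.
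- [VD18] A. Vanunts and A. Drutsa. Optimal pricing in repeated posted-price auctions. arXiv:1805.02574, 2018.
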